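# An Elementary Convergence Proof for the Proximal Value Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Proximal Value Method (PVM) of Cummins and Kerrigan applies the Proximal Point Algorithm (PPA) to a function of one variable, the cost level. Their main theorem concerns a convex Quadratic Program (QP), feasible or not. It states that the minimum defining this function is attained, that its subdifferential is calm, and that PVM converges superlinearly to a neighbourhood of the optimal level. We give a short proof by writing the function as half the squared distance to a convex set. Eliminating variables from a linear system shows that the set is closed. One Lagrange multiplier and two projection inequalities then give calmness, with an explicit and sharp constant. The proof invokes no error-bound theorem, no Frank–Wolfe-type theorem and no convergence theorem for PPA.

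## 1. Introduction

A constrained convex program can be reduced to a search over one number: guess a cost level, measure by least squares how far it is from being achievable, and update the guess. Cummins and Kerrigan (2026) take the update to be a proximal step. The resulting method, PVM, can be warm-started without a dual estimate.

Their main result, the theorem *QP Convergence*, has three parts, each proved from general theory:

- Attainment comes from the existence theorem of Belousov and Klatte (2002) for convex polynomial programs.
- Calmness comes from a quadratic growth lemma. That lemma combines the description of solution sets by Mangasarian (1988), an error bound for convex quadratic inequalities (Pang, 1997) and an error bound for piecewise quadratic functions (Li, 1995).
- Convergence comes from their theorem *Inexact Convergence*, which compares exact and inexact trajectories and applies Rockafellar (1976, 2021).

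We know of no other proof. This paper proves both theorems directly, from basic convexity and three textbook facts stated in Section 2.

*Related Work:* Least-squares minimisation with an adjustable cost level goes back to Morrison (1968) and is closely related to level-set methods (Aravkin et al., 2019). Our set of achievable costs and violations is the usual one in the geometric view of duality (Boyd and Vandenberghe, 2004, Section 5.3). Estrin and Friedlander (2020) use such a set to relate level-set methods to strong duality.

The closest analysis we know is that of Chiche and Gilbert (2016), who obtain a global linear rate for the augmented Lagrangian method on an infeasible QP; see also Dai and Zhang (2021). We borrow their device of shifting the constraints by the smallest amount that makes them feasible. Our closedness lemma is a special case of a result of Luo and Zhang (1999), and we prove it directly. The rate estimate is a scalar version of those of Rockafellar (1976) and Luque (1984).

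*Contributions:*

1. We obtain attainment and calmness from a single projection, without passing through quadratic growth.
2. We show that calmness holds globally with constant $1+2|y|^2$, where $y$ is a multiplier of the shifted QP, and that this constant can be attained.
3. We derive convergence and both rates from the ordering of the real line, without an auxiliary exact trajectory.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $(\cdot)_+$ for the componentwise positive part and $\partial$ for the convex subdifferential. Vector inequalities are componentwise. A polyhedron is the solution set of finitely many non-strict linear inequalities.

Section 2 lists the tools. Sections 3 and 4 state the general theorem and the QP theorem, Section 5 gives an example, and Section 6 concludes. The proofs are in Appendices A and B.

## 2. Preliminaries

### 2.1 Polyhedra and Projections

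We use the following facts.

**(F1)** A linear image of a polyhedron is a polyhedron. This is Fourier–Motzkin elimination; see also Rockafellar (1970, Theorem 19.3).

**(F2)** If $\bar x$ minimises a differentiable function $q$ subject to $Ax\le b'$, then some $y\ge0$ satisfies $\nabla q(\bar x)=-A^\top y$ and $y^\top A\bar x=y^\top b'$. This is Farkas' lemma applied to the active constraints (Nocedal and Wright, 2006, Chapter 12). We call $y$ a multiplier.

**(F3)** Every point $z$ has a unique nearest point $\Pi_D(z)$ in a non-empty closed convex set $D$, and $(z-\Pi_D(z))^\top(z'-\Pi_D(z))\le0$ for all $z'\in D$.

### 2.2 The Proximal Point Algorithm

Let $h:\mathbb R\to\mathbb R$ be convex and let $\sigma_k>0$. The exact proximal step from $t_k$ is
$$\pi_k:=\operatorname{prox}_{\sigma_kh}(t_k)=\arg\min_t\ h(t)+\frac{(t-t_k)^2}{2\sigma_k}.$$
It exists and is unique by strong convexity. Its optimality condition is
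$$g_k:=(t_k-\pi_k)/\sigma_k\in\partial h(\pi_k).\tag{1}$$
Given $\varsigma\ge0$ and tolerances $\varepsilon_k\ge0$, inexact PPA accepts any $t_{k+1}$ such that
$$|t_{k+1}-\pi_k|\le e_k:=\varepsilon_k\min\{1,|t_{k+1}-t_k|^\varsigma\},\qquad\sum_{k=0}^\infty\varepsilon_k<\infty.\tag{A}$$
The choice $t_{k+1}=\pi_k$ is always allowed, so the iteration is well defined. The total error allowance is $\lambda:=\sum_{k\ge0}e_k$. It is at most $\sum_k\varepsilon_k$, so it can be made as small as desired.

**Criterion 1 (Calmness).** The set $S:=\arg\min h$ is non-empty, and there are $\vartheta,\varphi>0$ such that $\operatorname{dist}(t,S)\le\varphi|g|$ whenever $g\in\partial h(t)$ and $|g|<\vartheta$.

## 3. The Proximal Value Method

### 3.1 The Value Function

Let $f$ be a closed, convex and proper function on $\mathbb R^n$, and let $\mathcal C\subseteq\mathbb R^m$ be non-empty, closed and convex. The problem
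$$\min_{x,s}\ f(x)\quad\text{s.t.}\quad Ax+s=b,\quad s\in\mathcal C$$
may be infeasible. Its merit function and value function are
$$r(x,s,t):=\tfrac12(f(x)-t)_+^2+\tfrac12|Ax+s-b|^2+\tfrac12\operatorname{dist}(s,\mathcal C)^2,$$
$$r^\star(t):=\inf_{x,s}r(x,s,t).$$

The function $r$ is non-negative, jointly convex and non-increasing in $t$. Hence $r^\star$ is finite, convex and non-increasing. The target level $t^\star$ is its smallest minimiser. Whenever $t^\star$ exists,
$$\arg\min r^\star=[t^\star,\infty).\tag{2}$$
As in the original analysis, the hypothesis $t_0\le t^\star$ presupposes that $t^\star$ exists. For a QP, Theorem 2 determines exactly when it does.

### 3.2 Inexact Proximal Iterations

A *PVM sequence* is any sequence satisfying (A) with $h=r^\star$, however it is computed. These are the sequences treated in the convergence proofs of Cummins and Kerrigan.

**Theorem 1 (Inexact Convergence).** *Let $\{t_k\}$ be a PVM sequence with $t_0\le t^\star$ and $\sum_k\sigma_k=\infty$. Then $t_k$ converges to some $\tau\in[t^\star,t^\star+\lambda]$. If also $\varsigma\ge1$ and $\partial r^\star$ satisfies Criterion 1, then for all large $k$,*
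$$|t_{k+1}-\tau|\le\Big(\frac{\varphi}{\varphi+\sigma_k}+\varepsilon_k\Big)|t_k-\tau|.\tag{3}$$
*In that case the rate is superlinear when $\sigma_k\to\infty$, and linear when $\sigma_k$ is constant.*

**Remark 1.** The original proof uses $\inf_k\sigma_k>0$ implicitly, through Rockafellar (1976). Our condition $\sum_k\sigma_k=\infty$ is weaker. The sum defining $\lambda$ starts at $k=0$, as in the original proof, although the original statement prints $k=1$.

For $\varsigma=0$, the sequence $t_0=t^\star$, $t_{k+1}=t_k+\varepsilon_k$ satisfies (A). Its limit is $t^\star+\lambda$, so the term $k=0$ is needed. It can also converge arbitrarily slowly, so the rates do not extend to $\varsigma=0$.

## 4. Solving a Quadratic Program

We now take $\mathcal C=\mathbb R^m_+$ and $f=q$, which gives
$$\min_{x,s}\ q(x):=\tfrac12x^\top Qx+p^\top x\quad\text{s.t.}\quad Ax+s=b,\quad s\ge0.\tag{4}$$
The only assumption on the data is that $Q$ is symmetric positive semi-definite.

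### 4.1 The Value Function as a Distance

Define the set of achievable costs and violations, and its projection onto the violations:
$$K:=\{(u,w)\in\mathbb R\times\mathbb R^m:\ q(x)\le u,\ \ Ax-b\le\sqrt2\,w\ \text{ for some }x\},$$
$$W:=\{w\in\mathbb R^m:\ Ax-b\le\sqrt2\,w\ \text{ for some }x\}.$$
We call an $x$ as in the definition of $K$ a *witness* for $(u,w)$. The factor $\sqrt2$ comes from eliminating the slack. Both sets are non-empty and convex. The set $W$ is a polyhedron by (F1), and $K$ is closed by Lemma A.1.

**Proposition 1.** *For $t\in\mathbb R$, let $(u,w):=\Pi_K(t,0)$. Then*
$$r^\star(t)=\tfrac12(u-t)^2+\tfrac12|w|^2,\qquad\partial r^\star(t)=\{t-u\}.$$

### 4.2 Convergence Analysis

Let $\bar w:=\Pi_W(0)$ be the smallest achievable violation, and consider the shifted QP
$$\bar t:=\inf\{q(x):Ax\le b+\sqrt2\,\bar w\}=\inf\{u:(u,\bar w)\in K\}.\tag{5}$$
It is always feasible. If (4) is feasible, then $\bar w=0$ and $\bar t$ is the optimal value of (4).

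**Theorem 2 (QP Convergence).** *For problem (4):*

1. *For every $t\in\mathbb R$, the function $r(\cdot,\cdot,t)$ has a minimiser.*
2. *Criterion 1 holds for $\partial r^\star$, with any $\vartheta>0$. More precisely, $r^\star$ is constant if $\bar t=-\infty$. Otherwise $t^\star=\bar t$, problem (5) has a solution with a multiplier $y$, and*
$$(t^\star-t)_+\le(1+2|y|^2)\,|\nabla r^\star(t)|\qquad\text{for all }t\in\mathbb R.\tag{6}$$
3. *Every PVM sequence with $t_0\le t^\star$ and $\sum_k\sigma_k=\infty$ converges to a point of $[t^\star,t^\star+\lambda]$. For $\varsigma\ge1$, the rate is superlinear when $\sigma_k\to\infty$, and linear when $\sigma_k$ is constant.*

The multiplier enters only the analysis. The method never computes it.

## 5. A Worked Example

Consider minimising $x$ subject to $-x+s=0$ and $s\ge0$. Here $t^\star=0$ and $y=1$. For $t<0$, the merit function is minimised at $(x,s)=(2t/3,\,t/3)$, and $r^\star(t)=t^2/6$. Thus (6) holds with equality, with $\varphi=3$. Exact proximal steps satisfy $t_{k+1}=3t_k/(3+\sigma_k)$, so (3) also holds with equality when $\varepsilon_k=0$.

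**Remark 2.** Neither theorem depends on how (A) is enforced, but the example shows that enforcing it needs care. Cummins and Kerrigan propose to compute $\pi_k$ by first minimising $r(\cdot,\cdot,t_k)$ and then applying $\operatorname{prox}_{\sigma_kr}$ in all variables.

For $t_k=-3$ and $\sigma_k=1$, the first stage gives $(x,s)=(-2,-1)$ and the second gives $(x,s,t)=-(23,12,31)/13$. However, $\pi_k=-9/4\neq-31/13$. Solving the two stages accurately therefore does not by itself ensure (A). Minimising $r(x,s,t)+(t-t_k)^2/(2\sigma_k)$ jointly, which they also describe, does return $\pi_k$.

## 6. Conclusions and Future Work

The convergence theory of PVM for a QP reduces to two properties of $K$. It is closed, and it has a non-vertical supporting hyperplane at $(\bar t,\bar w)$ when $\bar t$ is finite. The rest is a projection argument and a scalar recursion. It would be useful to know which conic programs have the analogous properties.

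## Appendix A. Supporting Results

**Lemma A.1.** *The set $K$ is closed.*

*Proof:* By (F1), the set
$$P:=\{(v,c,w):\ v=Q^{1/2}x,\ \ p^\top x\le c,\ \ Ax-b\le\sqrt2\,w\ \text{ for some }x\}$$
is a polyhedron. By the definition of $K$,
$$(u,w)\in K\iff(v,\ u-\tfrac12|v|^2,\ w)\in P\ \text{ for some }v.\tag{7}$$
Fix a finite system of linear inequalities describing $P$. If $c$ appears in none of them, then $K=\mathbb R\times W$, which is closed.

Otherwise, since $P$ is non-empty and stable under increasing $c$, one of the inequalities has the form $c\ge\ell(v,w)$ with $\ell$ affine. Let $(u_j,w_j)\in K$ converge to $(u,w)$, and choose $v_j$ as in (7). Then
$$\tfrac12|v_j|^2+\ell(v_j,w_j)\le u_j,$$
so $\{v_j\}$ is bounded. As $P$ is closed, any cluster point $v$ satisfies $(v,u-\frac12|v|^2,w)\in P$. Hence $(u,w)\in K$. ∎

**Lemma A.2.** *If $\bar t$ is finite, then $(\bar t,\bar w)\in K$, problem (5) has a solution with a multiplier $y$, and*
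$$\bar t-u\le\sqrt2\,y^\top(w-\bar w)\qquad\text{for all }(u,w)\in K.$$

*Proof:* Since $K$ is closed, it contains $(\bar t,\bar w)$. A witness $\bar x$ for this point solves (5), and (F2) gives $y$. If $x$ is a witness for $(u,w)$, then by convexity
$$\bar t-u\le q(\bar x)-q(x)\le\nabla q(\bar x)^\top(\bar x-x)=y^\top(Ax-b-\sqrt2\,\bar w)\le\sqrt2\,y^\top(w-\bar w).\quad∎$$

## Appendix B. Proofs of Main Results

*Proof of Theorem 1:* By (2), the subgradients of $r^\star$ are non-positive, and they vanish to the right of $t^\star$. So (1) gives
$$t_k\le\pi_k\le\max\{t_k,t^\star\}.\tag{8}$$
By (A) and induction, $t_k\le t^\star+\sum_{i<k}e_i\le t^\star+\lambda$. Therefore, for every $N$,
$$\sum_{k<N}\sigma_k|g_k|=\sum_{k<N}(\pi_k-t_k)\le t_N-t_0+\lambda\le t^\star-t_0+2\lambda.$$
Since $|t_{k+1}-t_k|\le\sigma_k|g_k|+e_k$, the steps are summable. Hence $t_k$ and $\pi_k$ have a common limit $\tau\le t^\star+\lambda$.

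As $\sum_k\sigma_k=\infty$, a subsequence of $\{g_k\}$ tends to zero. Passing to the limit along it in
$$r^\star(t^\star)\ge r^\star(\pi_k)+g_k(t^\star-\pi_k)$$
shows that $\tau$ minimises $r^\star$. Thus $\tau\ge t^\star$.

Now assume Criterion 1 and $\varsigma\ge1$, so that $e_k\le\varepsilon_k|t_{k+1}-t_k|$. Discard finitely many indices so that every $\varepsilon_k<1$. If some $t_k\ge t^\star$, then $\pi_k=t_k$ by (8), and (A) forces $t_{k+1}=t_k$. The sequence is constant from then on, and (3) is trivial.

Otherwise $d_k:=t^\star-t_k>0$ for all $k$, and $\tau=t^\star$. By (8) and (A), $t_{k+1}-t_k\ge-\varepsilon_k|t_{k+1}-t_k|$. This forces $t_k\le t_{k+1}<t^\star$, so $e_k\le\varepsilon_kd_k$.

For large $k$ we have $t^\star-\pi_k\le\varphi|g_k|$. This is Criterion 1 when $|g_k|<\vartheta$, and it follows from $\pi_k\to t^\star$ when $|g_k|\ge\vartheta$. Consequently
$$d_k=(t^\star-\pi_k)+\sigma_k|g_k|\ge(1+\sigma_k/\varphi)(t^\star-\pi_k),$$
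and
$$d_{k+1}\le(t^\star-\pi_k)+e_k\le\Big(\frac{\varphi}{\varphi+\sigma_k}+\varepsilon_k\Big)d_k.$$
This is (3). Both rates follow because $\varepsilon_k\to0$. ∎

*Proof of Proposition 1:* For $a\in\mathbb R$, the minimum of $\frac12(a+s)^2+\frac12(-s)_+^2$ over $s\in\mathbb R$ is $\frac14(a)_+^2$. It is attained at $s=-a$ if $a\le0$, and at $s=-a/2$ otherwise. Hence, for each $x$,
$$\begin{aligned}\min_s r(x,s,t)&=\tfrac12(q(x)-t)_+^2+\tfrac14|(Ax-b)_+|^2\\&=\min\{\tfrac12(u'-t)^2+\tfrac12|w'|^2:\ q(x)\le u',\ Ax-b\le\sqrt2\,w'\}.\end{aligned}\tag{9}$$
Taking the infimum over $x$ gives $r^\star(t)=\frac12\operatorname{dist}((t,0),K)^2$, which is the first claim.

The parabola $t'\mapsto\frac12(u-t')^2+\frac12|w|^2$ therefore lies above the finite convex function $r^\star$ and touches it at $t$. So the only subgradient of $r^\star$ at $t$ is the slope of the parabola there, namely $t-u$. ∎

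*Proof of Theorem 2:* Fix $t\in\mathbb R$ and let $(u,w):=\Pi_K(t,0)$.

1) Let $x$ be a witness for $(u,w)$. By (9), some $s$ satisfies
$$r(x,s,t)\le\tfrac12(u-t)^2+\tfrac12|w|^2=r^\star(t).$$

2) Since $w\in W$, we have $r^\star(t)\ge\frac12|\bar w|^2$, with equality whenever $(t,\bar w)\in K$. If $\bar t=-\infty$, then $(t,\bar w)\in K$ for every $t$. In that case $r^\star$ is constant and Criterion 1 is trivial.

Suppose $\bar t$ is finite. By Lemma A.2, $(t,\bar w)\in K$ for all $t\ge\bar t$, so all these levels minimise $r^\star$. For arbitrary $t$, apply (F3) first to $\bar w=\Pi_W(0)$ with the point $w\in W$, and then to $(u,w)=\Pi_K(t,0)$ with the point $(\bar t,\bar w)\in K$. This gives
$$|w-\bar w|^2\le w^\top(w-\bar w)\le(u-t)(\bar t-u).$$
If $\bar t>u$, then Lemma A.2 and the Cauchy–Schwarz inequality yield
$$(\bar t-u)^2\le2|y|^2|w-\bar w|^2\le2|y|^2(u-t)(\bar t-u).$$
Thus $\bar t-u\le2|y|^2|u-t|$, which also holds trivially if $\bar t\le u$. Adding $u-t\le|u-t|$ and using Proposition 1, we obtain
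$$\bar t-t\le(1+2|y|^2)\,|\nabla r^\star(t)|.$$
In particular, no $t<\bar t$ minimises $r^\star$. Hence $t^\star=\bar t$ and (6) holds. By (2), this is Criterion 1 with $\varphi=1+2|y|^2$ and any $\vartheta>0$.

3) Apply Theorem 1, whose calmness hypothesis is supplied by part 2. ∎
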